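# A short proof of efficient estimation of the target population average treatment effect from multi-source data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the cross-fitted estimator of the target population average treatment effect proposed by Su, Rytgaard, Ravn and Eriksson, and give a short, self-contained proof of its double robustness, asymptotic linearity and efficiency. One bias identity yields the consistency, the second-order remainder and the pathwise derivative. One linear submodel then gives the efficiency bound, with no description of the tangent space and no projection. The original theorem needs a correction: its expansion omits a term that can dominate when a source study is very thinly represented in part of the target population. Under the original assumptions, we identify this term exactly. It is negligible under the overlap condition implicit in the original proof, and a counterexample shows that it cannot be dropped in general.

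## 1 Introduction

Causally interpretable meta-analysis carries treatment effects from several source studies to a target population in which only covariates are recorded. Dahabreh et al. (2023) show that the target population average treatment effect (TATE) is identified when all populations share the conditional average treatment effect (CATE) and the sources jointly cover the target. Su et al. (2024) propose a weighted, cross-fitted estimator for this setting. Their theorem 1 states that it is doubly robust, asymptotically linear for general study weights, and efficient for inverse-variance weights. We address two questions about this theorem.

The first is how much machinery it requires. The original efficiency proof finds the orthocomplement of the tangent space, computes two successive projections, and proves that truncated and reprojected scores are dense. The pathwise derivative and the bias are then calculated separately, and the estimation error is controlled through a nine-term expansion. We replace these steps by three observations.

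1. A single bias identity gives both the remainder of the estimator and an exact formula for the change in the TATE along a submodel.
2. The straight line from the true distribution in the direction of the candidate influence function stays in the model. No other submodel has to be constructed.
3. The estimating function is a continuous function of finitely many bounded variables, so dominated convergence replaces the expansion.

The second question is whether the theorem holds as stated. Its consistency claim does. Its expansion, and hence its efficiency claim, can fail (proposition 1). We keep the original assumptions and prove the expansion with one explicit extra term. This gives a necessary and sufficient condition for the original conclusion, so every case in which that conclusion is true is covered.

Several general theories address related models. Li (2024) characterizes the tangent space under restrictions on the outcome mean and obtains efficient influence functions by projection. Graham et al. (2024) study data fusion with aligned conditional distributions. Xu et al. (2026) allow shared conditional functionals, with complete observations from the target population and bounded density ratios. Our proof uses none of these results and no lemma of Su et al. (2024). The classical ideas on which it draws are credited in §3.4.

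## 2 Observed data model under CATE transportability

We adopt the setting of Su et al. (2024). The data are $n$ independent copies of
$$O=\{(1-G)Y,(1-G)A,X,(1-G)D,G\}.$$
Here $G=1$ marks the target population and $X$ denotes the covariates. When $G=0$, we also observe a study label $D\in[m]=\{1,\dots,m\}$, a treatment $A\in\{0,1\}$ and a real outcome $Y$. The event $\{D=d\}$ implies $G=0$. Table 1 lists the nuisance parameters.

*Table 1. Nuisance parameters.*

| Notation | Definition |
|---|---|
| $\alpha$ | $\mathrm{pr}(G=1)$ |
| $\pi(x)$ | $\mathrm{pr}(G=1\mid X=x)$ |
| $\zeta(d\mid x)$ | $\mathrm{pr}(D=d\mid X=x,G=0)$ |
| $e(a\mid x,d)$ | $\mathrm{pr}(A=a\mid X=x,D=d)$ |
| $\mu(a,x,d)$ | $E(Y\mid A=a,X=x,D=d)$ |
| $V(a,x,d)$ | $\mathrm{var}(Y\mid A=a,X=x,D=d)$ |

Throughout, $\alpha>0$, $\pi<1$ and $e>0$. The model $\mathcal P$ consists of the distributions for which
$$\mu(1,x,d)-\mu(0,x,d)=\delta(x)\tag{1}$$
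does not depend on $d$, with $(1-G)Y$ and $G\delta(X)$ integrable. A study need not cover every $x$, and we use versions of $\mu$ that satisfy (1) everywhere. The parameter of interest is
$$\theta=E\{\delta(X)\mid G=1\}.$$
It equals the TATE under the causal assumptions of Su et al. (2024), which play no further role here.

Quantities at the true distribution $P_0\in\mathcal P$ carry the subscript $0$. We write $Pv=\int v\,\mathrm dP$ and use $\mathbb P_n$ for the sample mean. Estimated functions are held fixed under $P_0$ and $E_0$.

## 3 Efficient estimation

### 3.1 Semiparametric efficiency bound

Consider working nuisance parameters $\eta=(\pi,\zeta,w,e,\mu)$, where $w(x,d)$ is a study weight and $\mu$ need not satisfy (1). Define
$$r(x)=\frac{\pi(x)}{1-\pi(x)},\qquad h(x,d)=\frac{w(x,d)}{\sum_{d'}\zeta(d'\mid x)w(x,d')},$$
$$\delta(x)=\sum_d\zeta(d\mid x)h(x,d)\{\mu(1,x,d)-\mu(0,x,d)\}.$$
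Since $\sum_d\zeta h=1$, this $\delta$ agrees with that in (1) when (1) holds. The functions $r$, $h$ and $\delta$ inherit hats, bars and subscripts from $\eta$. Put
$$\ell(o,\eta)=(1-g)\,r(x)h(x,d)\frac{2a-1}{e(a\mid x,d)}\{y-\mu(a,x,d)\}+g\,\delta(x).$$
The candidate influence functions are
$$\varphi(o,w)=\alpha_0^{-1}\big[\ell\{o,(\pi_0,\zeta_0,w,e_0,\mu_0)\}-g\theta_0\big].$$
The weighted residual and its inverse conditional variance are
$$U_0=\frac{2A-1}{e_0(A\mid X,D)}\{Y-\mu_0(A,X,D)\},\qquad w_0(x,d)=\bigg\{\sum_{a=0}^1\frac{V_0(a,x,d)}{e_0(a\mid x,d)}\bigg\}^{-1}.$$
Below, $C>1$ is a fixed constant.

**Assumption 1** (Bounded residuals). $|U_0|\le C$ and $w_0(X,D)\le C$.

A submodel $\{P_t\}\subset\mathcal P$ through $P_0$, with densities $p_t$, is *smooth with score $s$* if, as $t\to0$,
$$t^{-1}(p_t^{1/2}-p_0^{1/2})\to\tfrac12 s\,p_0^{1/2}\ \text{ in }L_2,\qquad (P_0+P_t)\{(1-G)(Y-\mu_t)^2+G\delta_t^2\}=O(1).\tag{2}$$
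A moment condition of this kind is needed even to differentiate an ordinary mean. It is automatic when the outcome is uniformly bounded along the submodel.

The efficient influence function (EIF) is the element $\varphi$ of the closed linear span of the scores such that $\mathrm d\theta_t/\mathrm dt|_{t=0}=P_0(\varphi s)$ along every smooth submodel. Its variance is the local semiparametric efficiency bound. An estimator *achieves the bound* if it is asymptotically linear with influence function $\varphi$ (van der Vaart, 1998, §25.3).

**Lemma 1** (EIF). *Suppose assumption 1 holds, and $1-\pi_0\ge C^{-1}$, $e_0\ge C^{-1}$ and $|\mu_0|\le C$. Then $\varphi(o,w_0)$ is the EIF of $\theta$ at $P_0$ in $\mathcal P$, and the efficiency bound is $\psi_0=P_0\varphi^2(O,w_0)$.*

The three additional bounds follow from the hypotheses of the theorem in which the lemma is used.

### 3.2 Estimator and asymptotics

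Split $[n]$, independently of the data, into a fixed number of folds $\mathcal I_1,\dots,\mathcal I_K$. Let $\hat\eta_k$ be fitted on the observations outside $\mathcal I_k$, with the estimated probabilities taking values in $[0,1]$. With $n_1=\sum_iG_i$, the estimator of Su et al. (2024) is
$$\hat\theta=\frac1{n_1}\sum_{k=1}^K\sum_{i\in\mathcal I_k}\ell(O_i,\hat\eta_k).$$

Let $\|v\|$ be the $L_2(P_0)$-norm and let $\|v\|_d=\|I(D=d)v\|$. The following conditions are required for every $k$, $a$ and $d$. Inside norms, functions are evaluated at $(a,X,d)$.

**Assumption 2** (Regularity conditions).

(a) With probability tending to one, $\hat\zeta_k(d\mid x)=0$ wherever $\zeta_0(d\mid x)=0$.

(b) For some nonrandom $\bar\eta=(\bar\pi,\bar\zeta,\bar w,\bar e,\bar\mu)$,
$$\|\hat\pi_k-\bar\pi\|+\|\hat\zeta_k-\bar\zeta\|+\|\hat w_k-\bar w\|_d+\|\hat e_k-\bar e\|_d+\|\hat\mu_k-\bar\mu\|_d=o_{P_0}(1).$$

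(c) The functions $1-\hat\pi_k$, $e_0$, $\hat e_k$, $|\sum_d\hat\zeta_k\hat w_k|$ and $|\sum_d\zeta_0\bar w|$ are at least $C^{-1}$. The functions $|\hat\mu_k|$, $V_0$, $|\hat w_k|$ and $|\bar w|$ are at most $C$.

**Assumption 3.1** (Correct specifications). Either $\bar\mu=\mu_0$, or $(\bar\pi,\bar\zeta,\bar e)=(\pi_0,\zeta_0,e_0)$.

**Assumption 3.2** (Rate conditions). Both equalities in assumption 3.1 hold, and
$$\|\hat\mu_k-\mu_0\|_d\big(\|\hat e_k-e_0\|_d+\|\hat\zeta_k-\zeta_0\|+\|\hat\pi_k-\pi_0\|\big)=o_{P_0}(n^{-1/2}).\tag{3}$$

Assumptions 1, 2, 3.1 and 3.2 are assumptions 3, 4, 5.1 and 5.2 of Su et al. (2024), except that we omit their lower bound on $n_1/n$. Define
$$B_n=\sum_{k=1}^K\frac{|\mathcal I_k|}{n}E_0\bigg[\sum_{d:\,\zeta_0(d\mid X)>0}\hat h_k(X,d)\,(\hat\zeta_k-\zeta_0)(d\mid X)\,\{\hat\mu_k(1,X,d)-\hat\mu_k(0,X,d)-\delta_0(X)\}\biggm|G=1\bigg].$$

**Theorem 1** (Asymptotic behaviour). *Suppose assumption 2 holds.*

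*(a) Under assumption 3.1, $\hat\theta-\theta_0=o_{P_0}(1)$.*

*(b) Under assumption 3.2,*
$$\hat\theta-\theta_0=\mathbb P_n\varphi(O,\bar w)+B_n+o_{P_0}(n^{-1/2}).\tag{4}$$
*Moreover, $B_n=o_{P_0}(n^{-1/2})$ if*
$$\pi_0(x)\le C\zeta_0(d\mid x)\quad\text{whenever }\zeta_0(d\mid x)>0,\tag{5}$$
*or if (3) holds with $\|I\{\zeta_0(d\mid X)>0\}(\hat\mu_k-\mu_0)\|$ as its first factor.*

*(c) Under assumptions 1 and 3.2, if $\bar w(x,d)=c(x)w_0(x,d)$ with $c(x)\ne0$, then $\varphi(o,\bar w)$ is the EIF. Hence $\hat\theta$ achieves the bound $\psi_0$ if and only if $B_n=o_{P_0}(n^{-1/2})$, and in particular under either condition in (b).*

### 3.3 Overlap and the choice of norm

Theorem 1 of Su et al. (2024) asserts (4) without $B_n$. The same term occurs in their remainder, but when bounding it they insert the factor $I(D=d)$ under the expectation. This step presumes (5), which is not among their assumptions.

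Condition (5) holds whenever each $\zeta_0(d\mid\cdot)$ is bounded away from zero on its own support, so it still permits studies with different eligibility criteria. The alternative norm in theorem 1(b) is the one used in an earlier version of their paper, for an estimator without cross-fitting. Some such condition is necessary.

**Proposition 1** (Counterexample). *There are a distribution $P_0\in\mathcal P$ and nuisance estimators satisfying assumptions 1, 2 and 3.2, with $\bar w$ proportional to $w_0$ and every norm in assumption 2(b) of order $o(n^{-1/4})$, such that $n^{1/2}(\hat\theta-\theta_0)\to\infty$ in probability.*

The norm $\|\cdot\|_d$ discounts regression errors where study $d$ is rare. The estimate $\hat\delta_k$, however, weights those errors by $\hat\zeta_k$, which can be much larger than $\zeta_0$ there.

### 3.4 Connections to existing works

The estimator, the optimal weights and the formula for the EIF are due to Su et al. (2024). Our bias identity is a rearrangement of their remainder, and its product form is an instance of the mixed bias property (Rotnitzky et al., 2021). The covariance calculation behind (S3) also appears at the end of their derivation of the EIF. They use it to check membership of a tangent space already constructed, whereas we use it to avoid the construction.

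Establishing efficiency through one least favourable submodel goes back to Stein (1956). The link between double robustness and influence functions is discussed by Robins and Rotnitzky (2001) and Ying (2024). Chen et al. (2026) study the related link between Neyman orthogonality and pathwise differentiability. Our passage to the limit with square-root densities is standard (Ibragimov and Has'minskii, 1981), as is the conditional variance argument for cross-fitting (Zheng and van der Laan, 2011; Chernozhukov et al., 2018).

## 4 Discussion

The proof explains why inverse-variance weights are efficient. Tilting $P_0$ in the direction $\varphi(o,w)$ moves the CATE in study $d$ by a function of $x$ times $w(x,d)/w_0(x,d)$. When $w$ is proportional to $w_0$, all studies move together and the tilted distribution remains in the model.

We do not recover the description of all influence functions in corollary 1 of Su et al. (2024), since the theorem does not need it. The correction does not affect their simulation design, in which $\zeta_0$ is bounded away from zero.

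---

# Supplementary material

## S1 Proofs

Write $f(o,\eta)=\ell(o,\eta)-g\theta_0$. In sums over $a$ and $d$, functions are evaluated at $(a,X,d)$.

### S1.1 The bias identity

**Lemma S1.** *Suppose $f(O,\eta)$ is integrable and $\zeta(d\mid X)=0$ almost surely on $\{\zeta_0(d\mid X)=0\}$. Then*
$$P_0f(O,\eta)=E_0\bigg[\sum_{a,d}(2a-1)\,h\,(\mu-\mu_0)\Big\{\pi_0(\zeta-\zeta_0)+(1-\pi_0)\zeta_0\Big(r_0-r\frac{e_0}{e}\Big)\Big\}\bigg],\tag{S1}$$
*where the sum is over $a\in\{0,1\}$ and the $d$ with $\zeta_0(d\mid X)>0$.*

*Proof.* Given $X$, the term of $f$ with the factor $1-G$ has mean
$$-\sum_{a,d}(2a-1)\,h\,(\mu-\mu_0)(1-\pi_0)\zeta_0\,r\frac{e_0}{e}.$$
By (1) and $\sum_d\zeta h=1$, the term with the factor $G$ has conditional mean
$$\pi_0(\delta-\theta_0)=\sum_{a,d}(2a-1)\,h\,(\mu-\mu_0)\pi_0\zeta+\pi_0(\delta_0-\theta_0).$$
The last summand integrates to zero. Add the two displays and use $\pi_0=(1-\pi_0)r_0$. ∎

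In particular, $P_0f(O,\eta)=0$ if $\mu=\mu_0$ or if $(\pi,\zeta,e)=(\pi_0,\zeta_0,e_0)$.

### S1.2 Proof of lemma 1

Let $\varphi=\varphi(\cdot,w_0)$ and $H=r_0h_0(2a-1)/e_0$. The hypotheses give $C^{-2}\le w_0\le C$, so $H$, $\varphi$ and $(1-G)Y$ are bounded under $P_0$. We take a version of $H$ that is bounded everywhere.

**The pathwise derivative.** For a smooth submodel with score $s$, put
$$f_t=(1-G)H(Y-\mu_t)+G(\delta_t-\theta_0),\qquad\text{so that } f_0=\alpha_0\varphi.$$
By the definitions of $\mu_t$ and $\theta_t$, we have $P_tf_t=\alpha_t(\theta_t-\theta_0)$. Lemma S1 with $\eta=(\pi_0,\zeta_0,w_0,e_0,\mu_t)$ gives $P_0f_t=0$. Hence
$$\alpha_t(\theta_t-\theta_0)=(P_t-P_0)f_t.\tag{S2}$$

To pass to the limit, we first check that $f_t\to f_0$. By (2) and the Cauchy–Schwarz inequality, $(P_t-P_0)v_t\to0$ whenever $(P_t+P_0)v_t^2=O(1)$. Taking $v_t=G$ gives $\alpha_t\to\alpha_0$. Taking $v_t=(1-G)\,\mathrm{sign}(\mu_t-\mu_0)(Y-\mu_t)$ gives $P_0\{(1-G)|\mu_t-\mu_0|\}\to0$. Since
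$$P_0(G|\delta_t-\delta_0|)\le P_0\{(1-G)r_0|\mu_t-\mu_0|/e_0\},$$
it follows that $P_0|f_t-f_0|\to0$.

By (2), the functions $f_t(p_t^{1/2}+p_0^{1/2})$ are bounded in $L_2$, and therefore
$$\frac{(P_t-P_0)f_t}{t}=\int f_t(p_t^{1/2}+p_0^{1/2})\frac{p_t^{1/2}-p_0^{1/2}}{t}=\tfrac12P_0\big[f_t\{1+(p_t/p_0)^{1/2}\}s\big]+o(1).$$
The factor multiplying $s$ is bounded in $L_2(P_0)$ and tends to $2f_0$ in probability. Its product with $s\in L_2(P_0)$ is thus uniformly integrable, and the right-hand side tends to $P_0(f_0s)$. By (S2), $\mathrm d\theta_t/\mathrm dt|_{t=0}=P_0(\varphi s)$.

**The least favourable submodel.** As $\varphi$ is bounded with mean zero, $\mathrm dP_t=(1+t\varphi)\,\mathrm dP_0$ defines a probability measure equivalent to $P_0$ for small $|t|$. Because $E_0(\varphi\mid A,X,D=d)=0$, its regression function is
$$\mu_t=\mu_0+tE_0(Y\varphi\mid A=a,X=x,D=d)=\mu_0+\frac{t\,r_0h_0}{\alpha_0}(2a-1)\frac{V_0}{e_0}.$$
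Since $\sum_aV_0/e_0=1/w_0$,
$$\mu_t(1,x,d)-\mu_t(0,x,d)=\delta_0(x)+\frac{t\,r_0(x)}{\alpha_0\sum_{d'}\zeta_0(d'\mid x)w_0(x,d')}.\tag{S3}$$
This does not depend on $d$, so $P_t\in\mathcal P$. Boundedness of $\varphi$ and of the outcome gives (2) with $s=\varphi$. Thus $\varphi$ represents the pathwise derivative and is itself a score, so it is the EIF. ∎

### S1.3 Proof of theorem 1

Let $\hat f_k=f(\cdot,\hat\eta_k)$ and $\bar f=f(\cdot,\bar\eta)$. In this subsection, $E$ averages over the sample and the folds.

**Lemma S2.** *Suppose assumption 2 holds. Almost surely, $\bar\zeta(d\mid X)=0$ on $\{\zeta_0(d\mid X)=0\}$, and on $\{\zeta_0(d\mid X)>0\}$ the limit $\bar\eta$ obeys the bounds imposed on $\hat\eta_k$. If $p\in\{1,2\}$ and $(1-G)Y\in L_p(P_0)$, then $\bar f\in L_p(P_0)$ and $E\,P_0|\hat f_k-\bar f|^p\to0$.*

*Proof.* Draw $O$ independently of the sample, and consider convergence in probability jointly in the two. By assumption 2(b) and Markov's inequality, $\hat\pi_k(X)$ and $\hat\zeta_k(d\mid X)$ converge to their barred limits. So do $\hat w_k$, $\hat e_k$ and $\hat\mu_k$, evaluated at $(a,X,d)$, on the event $\{D=d\}$.

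Let $q=P_0(D=d\mid X)=(1-\pi_0)\zeta_0$. For $\epsilon>0$ and any event $F_n$ determined by $X$ and the fitted functions,
$$\mathrm{pr}(F_n,\,q>0)\le\epsilon^{-1}\mathrm{pr}(F_n,\,D=d)+\mathrm{pr}(0<q<\epsilon).$$
Letting $n\to\infty$ and then $\epsilon\to0$ extends the convergence from $\{D=d\}$ to $\{q>0\}=\{\zeta_0(d\mid X)>0\}$. On the complement, assumption 2(a) forces $\bar\zeta(d\mid X)=0$, and with probability tending to one study $d$ enters neither $\hat f_k(O)$ nor $\bar f(O)$. The bounds in assumption 2(c) pass to the limits.

Now $\hat f_k(O)$ is a rational function of these finitely many variables, with denominators at least $C^{-1}$ in absolute value. Hence $\hat f_k(O)\to\bar f(O)$ in probability. Both are bounded by a constant multiple of $1+(1-G)|Y|$, so dominated convergence applies. ∎

*Proof of theorem 1.* Let $\hat\alpha=n_1/n=\alpha_0+O_{P_0}(n^{-1/2})$. On the event $n_1>0$, whose probability tends to one,
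$$\hat\alpha(\hat\theta-\theta_0)=\mathbb P_n\bar f+R_n,\qquad R_n=\frac1n\sum_k\sum_{i\in\mathcal I_k}(\hat f_k-\bar f)(O_i).\tag{S4}$$

(a) Lemma S1 gives $P_0\bar f=0$, so $\mathbb P_n\bar f=o_{P_0}(1)$ by the law of large numbers. By cross-fitting and lemma S2, $E|R_n|\le\sum_kE\,P_0|\hat f_k-\bar f|\to0$. Consistency follows from (S4).

(b) Now $\bar f=\alpha_0\varphi(\cdot,\bar w)$, and lemma S2 gives $1-\pi_0\ge C^{-1}$ and $|\mu_0|\le C$. As $V_0\le C$, that lemma applies with $p=2$. Given the folds and the observations outside $\mathcal I_k$, the summands of $R_n$ in fold $k$ are independent with mean $P_0\hat f_k$. Therefore
$$E\bigg[n^{-1/2}\sum_{i\in\mathcal I_k}\{(\hat f_k-\bar f)(O_i)-P_0\hat f_k\}\bigg]^2\le E\,P_0(\hat f_k-\bar f)^2\to0,$$
so that $R_n=\sum_k(|\mathcal I_k|/n)P_0\hat f_k+o_{P_0}(n^{-1/2})$.

On the event in assumption 2(a), apply (S1) to each $P_0\hat f_k$. The first term in braces contributes exactly $\alpha_0B_n$ to $R_n$. For the second, use $(1-\pi_0)\zeta_0=P_0(D=d\mid X)$ and
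$$|\hat h_k|\le C^2,\qquad |r_0-\hat r_ke_0/\hat e_k|\le C^2\big(|\hat\pi_k-\pi_0|+|\hat e_k-e_0|\big).$$
By the Cauchy–Schwarz inequality and (3), its contribution is in absolute value at most
$$C^4\sum_{k,a,d}\|\hat\mu_k-\mu_0\|_d\big(\|\hat\pi_k-\pi_0\|+\|\hat e_k-e_0\|_d\big)=o_{P_0}(n^{-1/2}).$$
Thus
$$\hat\alpha(\hat\theta-\theta_0)=\alpha_0\{\mathbb P_n\varphi(O,\bar w)+B_n\}+o_{P_0}(n^{-1/2}).$$
By (a), $(\hat\alpha-\alpha_0)(\hat\theta-\theta_0)=o_{P_0}(n^{-1/2})$, which proves (4).

For the sufficient conditions, observe that
$$|B_n|\le\frac{C^2}{\alpha_0}\sum_{k,a,d}P_0\big\{\pi_0I(\zeta_0>0)\,|\hat\zeta_k-\zeta_0|\,|\hat\mu_k-\mu_0|\big\}.$$
Under (5), $\pi_0I(\zeta_0>0)\le C^2P_0(D=d\mid X)$, so the Cauchy–Schwarz inequality and (3) give $B_n=o_{P_0}(n^{-1/2})$. Under the alternative rate condition, use $\pi_0\le1$ and the same inequality.

(c) The factor $c(x)$ cancels in $\bar h$, so $\varphi(\cdot,\bar w)=\varphi(\cdot,w_0)$. The bounds required by lemma 1 hold by assumption 2(c) and the first sentence of the proof of (b). Hence $\varphi(\cdot,\bar w)$ is the EIF, and the equivalence follows from (4). ∎

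### S1.4 Proof of proposition 1

Let $m=2$, let $X$ be uniform on $(0,1)$, and set $\pi_0=e_0=1/2$ and $\zeta_0(1\mid x)=x$. In the sources, let $Y=\pm1$ with equal probability, independently of $(A,X,D)$. Then $\mu_0=\delta_0=\theta_0=0$, $V_0=1$, $|U_0|=2$ and $w_0=1/4$.

Put $\epsilon=n^{-3/10}$, with $n$ large enough that $\epsilon+\epsilon^{1/2}<1$. In every fold take $\hat\pi_k=\hat e_k=1/2$, $\hat w_k=1$ and
$$\hat\zeta_k(1\mid x)=1-\hat\zeta_k(2\mid x)=x+\epsilon^{1/2}I(x\le\epsilon),\qquad\hat\mu_k(a,x,d)=aI(d=1,\,x\le\epsilon).$$
The only nonzero errors are $\|\hat\zeta_k-\zeta_0\|=\epsilon$ for each $d$ and, for $a=d=1$,
$$\|\hat\mu_k-\mu_0\|_1=\bigg(\int_0^\epsilon\frac x2\,\mathrm dx\bigg)^{1/2}=\frac\epsilon2.$$
Each is $o(n^{-1/4})$, so assumptions 1, 2 and 3.2 hold with $C=4$ and $\bar w=4w_0$.

Since $\hat h_k=1$ and $X$ is uniform in the target population, $B_n=\epsilon^{3/2}=n^{-9/20}$. By (4) and the central limit theorem,
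$$n^{1/2}(\hat\theta-\theta_0)=n^{1/20}+O_{P_0}(1),$$
which tends to infinity in probability. ∎
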